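# Near-Optimal Distributionally Robust Active Learning Is Tractable for Gaussian Process Priors and NP-Hard for RKHS Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust active learning (DRAL) selects labels so that a regression model is accurate under every distribution in an ambiguity set. Takeno et al. (2025) proved convergence of DRAL for Gaussian process regression and asked for a near-optimal algorithm. We answer this question for general kernels on finite pools, and the answer depends on the regularity assumption. If the function is a Gaussian process sample path, a polynomial-time algorithm is within a factor $1+o(1)$ of the best adaptive learner, for every ambiguity set and every kernel with sublinear information gain. If the function lies in an RKHS ball, no polynomial-time algorithm is near-optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for linear and squared exponential kernels with unit noise, even when polylogarithmic losses are allowed in both the labels and the error. Finally, the obstruction is only additive: with $m$ target distributions, a polynomial-time algorithm uses $\tilde O(T)$ labels and attains, up to a constant, the minimax error for $T$ labels plus $m/T$.

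## 1 Introduction

Active learning (AL) saves labeling cost by letting the learner choose its inputs. Gaussian process regression (GPR) is a standard model for this purpose. Since the test distribution is rarely known, Takeno et al. (2025) proposed to minimize the largest mean squared error over a set $\mathcal P$ of candidate distributions. They bounded this error by $\tilde O(\gamma_T/T)$, where $\gamma_T$ is the maximum information gain (MIG), under both the Bayesian and the frequentist assumption. Their bound does not depend on $\mathcal P$, and they listed a near-optimal algorithm as their first open problem.

Recent results make a positive answer plausible. For one target distribution and a Gaussian prior, greedy variance reduction is optimal up to a noise-dependent constant (Mussmann, 2026). In kernelized bandits, the MIG determines the frequentist minimax regret of general kernels up to logarithms (Ma and Scarlett, 2026). One might therefore expect some computable design criterion to determine the optimal DRAL error under both assumptions.

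This paper shows that the expectation is right under one assumption and wrong under the other. We prove three results.

1. **Bayesian assumption.** The expected worst-case error is convex in the design. This gives a polynomial-time algorithm whose error is at most $1+30\sqrt{(1+\gamma_T)/T}$ times that of any adaptive learner with the same budget, once $T\ge16(1+\gamma_T)$ (Theorem 4.1).
2. **Frequentist assumption, upper bound.** For every kernel, a polynomial-time algorithm is minimax optimal up to logarithms and an additive term of at most $|\mathcal P|/T$ (Theorem 4.2).
3. **Frequentist assumption, hardness.** Removing the additive term is NP-hard, and so is approximating the minimax error (Theorem 4.3). Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently computable complexity measure characterizes frequentist DRAL up to logarithms.

## 2 Background

### 2.1 GPR Model

Let $\mathcal X$ be a pool of $N$ inputs and let $k$ be a kernel with $k(x,x)\le1$. Write $k(x,x')=\phi_x^\top\phi_{x'}$ and $f_\theta(x)=\phi_x^\top\theta$. A label at $x$ is $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and an input may be labeled repeatedly. We use $|\cdot|$ for the Euclidean norm.

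Put $\psi_x=\phi_x/\sigma$. For a design $X=(x_1,\dots,x_n)$ and a distribution $\xi$ on $\mathcal X$, define
$$M(X)=\sum_t\psi_{x_t}\psi_{x_t}^\top,\qquad M(\xi)=\sum_x\xi(x)\psi_x\psi_x^\top .$$
Under the prior $\theta\sim\mathcal N(0,I)$, the posterior is Gaussian with covariance $(I+M(X))^{-1}$, even if $X$ was chosen adaptively. The MIG is $\gamma_T=\max_{|X|=T}\frac12\log\det(I+M(X))$ (Srinivas et al., 2010).

### 2.2 Rounding of Designs

The next lemma converts a distribution into a design. It is a form of the barrier argument of Batson et al. (2012), and Appendix A.1 gives a proof.

**Lemma 2.1.** Let $A\succ0$ satisfy $\psi_x^\top A^{-1}\psi_x\le\beta$ for all $x$. For any $\xi$ and $n$, one can find in polynomial time a design $X$ of length $n$ with
$$A+M(X)\succeq\frac{n}{1+2\beta}M(\xi).$$

### 2.3 Label Cover

A label cover instance consists of a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, an alphabet $[K]$, and maps $\pi_e:[K]\to[K]$. An assignment $a:U\cup V\to[K]$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. The *value* is the largest fraction of edges that one assignment satisfies. The *size* is $n=\max\{|\mathcal E|,K\}$.

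**Lemma 2.2.**

(i) For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c}$ (Dinur and Steurer, 2014).

(ii) For every $\delta\in(0,1)$, SAT reduces in quasi-polynomial time to distinguishing value $1$ from value at most $2^{-(\log n)^{1-\delta}}$ (Arora et al., 1998; Raz, 1998).

## 3 Problem Statement and Its Properties

### 3.1 Problem Statement

Let $\mathcal P$ be a set of distributions on $\mathcal X$. Define
$$\|g\|_p^2=\sum_xp(x)g(x)^2,\qquad\|g\|_{\mathcal P}=\sup_{p\in\mathcal P}\|g\|_p .$$
A *learner* chooses each input using all earlier labels and private randomness, and then outputs any function $\hat f$. Its error is $E=\|\hat f-f\|_{\mathcal P}^2$.

The Bayesian assumption is $f\sim\mathcal{GP}(0,k)$. The frequentist assumption is that $f$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS). The corresponding optimal errors are
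$$R_T^{\rm B}=\inf\ \mathbb E_{\theta\sim\mathcal N(0,I)}[E],\qquad R_T^{\rm F}=\inf\ \sup_{|\theta|\le1}\mathbb E_\theta[E].$$
Both infima range over all learners with at most $T$ labels and unlimited computation.

### 3.2 Bayesian Error

For $A\succ0$, let $\rho(A)=\mathbb E\|f_\theta\|_{\mathcal P}^2$ with $\theta\sim\mathcal N(0,A^{-1})$. The posterior mean after a design $X$ has expected error exactly $\rho(I+M(X))$. The supremum over $\mathcal P$ is inside this expectation. Hence $\rho$ differs from the worst-case posterior variance minimized in earlier work.

**Lemma 3.1.** The function $\rho$ is convex and non-increasing in the semidefinite order, and $\rho(cA)=\rho(A)/c$ for $c>0$. Moreover,
$$R_T^{\rm B}\ge\rho^*:=\min_\xi\rho(I+TM(\xi)).$$

### 3.3 Frequentist Error

From here on, frequentist statements take $\sigma=1$. The first lemma shows that a single target is easy.

**Lemma 3.2.** For each $q$ in the convex hull of $\mathcal P$, one can compute in polynomial time a number $v(q)\le512R_T^{\rm F}$, a design of length $3T$, and a linear estimator $\hat f$ with
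$$\sup_{|\theta|\le1}\mathbb E\|\hat f-f_\theta\|_q^2\le2v(q).$$

With many targets, the learner must also find out which of them need attention. The second lemma shows that thinly spread measurements cannot do this.

**Lemma 3.3.** Split the parameter as $(\vartheta,w)$ and let $w\sim\mathcal N(0,I/\Lambda)$. For a design $X$, define the matrix $J(X)$ by
$$\vartheta^\top J(X)\vartheta=\min_w\Big\{\Lambda|w|^2+\sum_tf_{\vartheta,w}(x_t)^2\Big\}.\tag{1}$$
Consider a learner with a bounded number of labels. Let $Q_0$ be the law of its transcript when $\vartheta=0$. Let $Q_1$ be the law when $\vartheta\sim\mathcal N(0,\omega I)$ independently of $w$.

(i) Under $Q_1$, the posterior of $\vartheta$ is Gaussian with covariance $(\omega^{-1}I+J)^{-1}$.

(ii) If the final design always satisfies $\omega\|J\|_{\rm op}\le\kappa_1$ and $\omega\operatorname{tr}J\le\kappa_2$, then $\mathrm{KL}(Q_0\|Q_1)\le\kappa_1\kappa_2/2$.

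Detection therefore rewards concentrating the labels on a few directions. This makes the design problem non-convex, and it is the source of our hardness result. The proofs for this section are in Appendix A.

## 4 Proposed Methods and Analysis

### 4.1 Algorithms

The Bayesian method minimizes the expected error itself. Put $A=I+TM(\xi)$ and draw $\theta\sim\mathcal N(0,A^{-1})$. Differentiating the Gaussian density shows that
$$\hat g_x=\frac T2\,\|f_\theta\|_{\mathcal P}^2\,\big(\psi_x^\top A^{-1}\psi_x-(\psi_x^\top\theta)^2\big)\tag{2}$$
is an unbiased estimate of the derivative of $\rho(I+TM(\xi))$ in $\xi(x)$. It accesses $\mathcal P$ only through one worst-case expectation, so $\mathcal P$ may be infinite.

**Algorithm 1 (Bayesian DRAL).**

1. Compute $\xi$ by averaged projected stochastic gradient descent with Eq. (2), using the parameters in Appendix B.1.
2. For each $j=2,\dots,T$, start from $A=I/j$. For $\lfloor T/j\rfloor$ steps, choose $x$ maximizing $\psi_x^\top A^{-1}\psi_x$ and add $\psi_x\psi_x^\top$ to $A$. Call the result $A_j$, and put $\beta_j=\max_x\psi_x^\top A_j^{-1}\psi_x$.
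3. Keep the inputs of the run that minimizes $(1+2\beta_j)/(1-1/j)$.
4. Choose the other $T-\lfloor T/j\rfloor$ inputs by Lemma 2.1, applied to $A_j$ and $\xi$.
5. Observe the $T$ labels and return the posterior mean.

The frequentist method alternates between learning a mixture of targets and checking which targets are already accurate. Let $|\mathcal P|=m$ and
$$S=\sum_x\max_{p\in\mathcal P}p(x)\in[1,m].$$
Appendix B.2 constructs an *audit* of any $h:\mathcal X\to[-1,1]$. It uses $\tilde O(T)$ labels and returns numbers $\hat e_p$ that, with high probability, satisfy
$$\tfrac18\|f-h\|_p^2-2S/T\le\hat e_p\le8\|f-h\|_p^2+S/T\quad\text{for all }p\in\mathcal P.\tag{3}$$

**Algorithm 2 (Frequentist DRAL).**

1. Mark every $p\in\mathcal P$ active and set $h_p=0$.
2. Repeat $\lceil\log_2(2mT)\rceil$ times, or until no target is active:
   - Apply Lemma 3.2 to the average $q$ of the active targets. Clip the estimate to $[-1,1]$ and call it $h$.
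   - Audit $h$. For each active $p$ with $\hat e_p\le32v(q)+S/T$, set $h_p=h$ and mark $p$ inactive.
3. Return a minimizer of $\max_p\|\hat f-h_p\|_p$ over $\hat f\in[-1,1]^{\mathcal X}$.

### 4.2 Analysis

**Theorem 4.1.** Let $T\ge2$. For every kernel and ambiguity set, Algorithm 1 uses $T$ labels and $\mathrm{poly}(N,T,1/\sigma)$ arithmetic operations and worst-case expectations. Under the Bayesian assumption, $\mathbb E[E]\le(3+12\sigma^{-2})R_T^{\rm B}$. If $T\ge16(1+\gamma_T)$, then
$$\mathbb E[E]\le\Big(1+30\sqrt{\frac{1+\gamma_T}{T}}\Big)R_T^{\rm B}.$$

**Comparison with Existing Rules:** The rules of Takeno et al. (2025) can lose a factor of order $N$. Let $\sigma=1$, let $m\ge2$ be a power of two, and take $\theta\in\mathbb R^m$. The features are the vectors $\sqrt{2/m}\,e_j$ and the rows of a Hadamard matrix divided by $\sqrt m$. Let $\mathcal P$ consist of the point masses on the inputs of the first kind.

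For a diagonal posterior with variances $v_i$, the two kinds of input reduce $v_j$ by $v_j^2/(m/2+v_j)$ and $v_j^2/(m+\sum_iv_i)$, respectively. Thus their random, constrained greedy, and unconstrained greedy rules all cycle through the first kind. After $m^2$ labels, the posterior covariance is $I/3$, whereas the Hadamard design gives $I/(m+1)$.

**Theorem 4.2.** For every kernel and every set of $m$ targets, Algorithm 2 runs in polynomial time and uses $O(T\log^5(2mT))$ labels. For a universal constant $C$,
$$\sup_{|\theta|\le1}\mathbb E[E]\le C\Big(R_T^{\rm F}+\frac ST\Big).$$

Hence Algorithm 2 is near-optimal whenever $S\le TR_T^{\rm F}$. Both theorems are proved in Appendix B.

### 4.3 Necessity of the Additive Term

Call an algorithm *$\alpha$-competitive* if, given an instance and $T$, it uses at most $\alpha T$ labels and satisfies $\sup_{|\theta|\le1}\mathbb E[E]\le\alpha R_T^{\rm F}$. Let $s=N+|\mathcal P|+T$. Polynomial time means polynomial in $s$ and in the description length of the instance.

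**Theorem 4.3.** Let $\sigma=1$, let $\mathcal P$ be given as a finite list, and let the kernel be either linear or squared exponential (SE).

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is $(\log s)^c$-competitive, for any constant $c$.
2. Unless NP has randomized quasi-polynomial-time algorithms, none is $2^{(\log s)^{1-\delta}}$-competitive, for any $\delta\in(0,1)$.
3. For any $c$ and $\alpha=\lceil(\log s)^c\rceil$, it is NP-hard to compute a number in the interval $[R_{\alpha T}^{\rm F}/\alpha,\ \alpha R_T^{\rm F}]$.

On the same instances, Algorithm 1 solves the Bayesian problem within a factor of $15$. The theorem follows from the next reduction, which is proved in Appendix B.3.

**Proposition 4.4.** There is a universal constant $C$ such that the following holds for both kernels and all large $n$. Given a label cover instance of size $n$ and an integer $\alpha\ge1$ with $(\alpha\log n)^{40}\le n$, one can construct in time $n^C$:

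- a DRAL instance and a budget $T$ with $s\le n^C$,
- a threshold $r>0$, and
- an efficiently samplable prior with mass at least $15/16$ on the unit ball of the RKHS.

They have the following properties.

(a) If the value is $1$, then $R_T^{\rm F}\le r/(16\alpha)$.

(b) If the value is at most $(\alpha\log n)^{-40}$, then every learner with $\alpha T$ labels has $\Pr(E\le r)\le1/3$ under the prior.

In the reduction, each edge carries a signal that is split into two masked shares, one at each endpoint. A satisfying assignment lets the learner screen all edges at once and then estimate only the few that carry a signal. Without a good assignment, Lemma 3.3 shows that most signals remain undetected.

*Proof of Theorem 4.3.* For claim 1, take $\alpha=\lceil(C\log n)^c\rceil$ and use Lemma 2.2(i) with exponent $40(c+2)$. Draw $f$ from the prior, simulate the competitive algorithm within its time and label limits, and accept if $E\le r$. In case (a), Markov's inequality gives acceptance probability at least $7/8$. In case (b), this probability is at most $1/3$. Simulating the Gaussian variables to polynomially many bits changes these probabilities negligibly. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$.

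Claim 2 follows in the same way from Lemma 2.2(ii) with $\delta/2$. For claim 3, case (b) implies $R_{\alpha T}^{\rm F}\ge(2/3-1/16)r>r/2$. Applying the proposition with parameter $\lceil(C\log n)^c\rceil^2$ therefore separates the two cases. ∎

## 5 Related Work

The problem comes from Takeno et al. (2025). For a single target, Hübotter et al. (2024) analyze convergence, and Mussmann (2026) proves an approximation ratio for greedy Bayesian design. Theorem 4.1 covers arbitrary ambiguity sets, and its ratio tends to one. It follows the relax-and-round approach of Allen-Zhu et al. (2021). Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) use Gaussian suprema as design criteria, and convexity for diagonal information matrices appears in that line of work. Lemma 3.1 reduces the general case to the diagonal one.

Algorithm 2 combines known ideas. The functional behind Lemma 3.2 is that of Pathak et al. (2024), here optimized over the design. Retiring half of the targets in each round is due to Blum et al. (2017), and the audit is a form of precision sampling (Andoni et al., 2011). An additive dependence on the number of distributions is known for worst-case multi-distribution learning (Haghtalab et al., 2022). Our benchmark is the optimal active learner for the given instance.

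Earlier hardness results include robust submodular selection (Krause et al., 2008) and sparse approximation, which corresponds to noiseless design (Foster et al., 2015). They concern the choice of a subset. At unit noise, Lemma 2.1 rounds every fractional design with constant loss, so Theorem 4.3 requires a different mechanism. Combining secret sharing with probabilistically checkable proofs is inspired by Hirahara (2022). The benefit of screening before estimating is related to the advantage of adaptivity in mixed norms (Heinrich, 2024; Krieg et al., 2024).

## 6 Conclusion

Existing convergence bounds for DRAL look the same under the Bayesian and frequentist assumptions, but the optimal design problems differ sharply. The Bayesian problem can be solved almost exactly in polynomial time. The frequentist problem can be solved efficiently up to logarithms and an additive term, and removing that term is NP-hard.

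**Limitation and Future Work:** We assume a finite pool, a known kernel, and Gaussian noise. The running times are large polynomials, and we report no experiments. The hard instances have growing input dimension, so they do not exclude near-optimal algorithms for a fixed kernel in a fixed dimension. We also do not determine the smallest additive term attainable in polynomial time.

## A Proofs for Sections 2 and 3

We use two standard facts. By the Paley–Zygmund inequality, a variable $Y\ge0$ with $\mathbb EY^2\le3(\mathbb EY)^2$ satisfies $\Pr(Y\ge\mathbb EY/4)\ge3/16$. By Anderson's inequality, shifting a centered Gaussian vector or enlarging its covariance cannot increase the probability of a symmetric convex set.

### A.1 Proof of Lemma 2.1

Put $M=M(\xi)$ and $\delta=1/(1+2\beta)$. We maintain a matrix $B\succ0$ with $\Psi(B):=\operatorname{tr}(MB^{-1})\le\beta$, starting from $B=A$.

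Let $B'=B-\delta M$. Since $M\preceq\beta B$ and $\delta\beta\le1/2$, we have $B'\succeq B/2$ and $\Psi(B')\le2\beta$. Also,
$$\Psi(B')-\Psi(B)=\delta\operatorname{tr}(MB'^{-1}MB^{-1})\le\delta\operatorname{tr}\big((MB'^{-1})^2\big).$$
By the Sherman–Morrison formula, adding $\psi_x\psi_x^\top$ to $B'$ lowers $\Psi$ by
$$\frac{\psi_x^\top B'^{-1}MB'^{-1}\psi_x}{1+\psi_x^\top B'^{-1}\psi_x}.$$
Under $x\sim\xi$, the numerator has mean $\operatorname{tr}((MB'^{-1})^2)$ and the denominator has mean at most $1/\delta$. Hence, for the $x$ maximizing this ratio, $B'+\psi_x\psi_x^\top$ satisfies the invariant. After $n$ steps, $A+M(X)-n\delta M\succ0$. ∎

### A.2 Proof of Lemma 3.1

Given $A_0,A_1\succ0$, choose an invertible $B$ such that $B^\top A_iB=\operatorname{diag}(a^{(i)})$ for $i=0,1$. For a standard Gaussian vector $Z$, let
$$h(u)=\mathbb E\|f_{B\operatorname{diag}(u)Z}\|_{\mathcal P}^2 .$$
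This function is convex, and it is even in each coordinate. It is therefore non-decreasing in each coordinate on the positive orthant. With powers taken coordinatewise,
$$\rho\big((1-t)A_0+tA_1\big)=h\Big(\big((1-t)a^{(0)}+ta^{(1)}\big)^{-1/2}\Big).$$
Since $a\mapsto a^{-1/2}$ is convex and decreasing, $\rho$ is convex and non-increasing. Homogeneity is immediate.

Given the transcript of any learner, $f-\hat f=f_\theta+g$, where $g$ is fixed and $\theta\sim\mathcal N(0,(I+M(X))^{-1})$. By symmetry and convexity, the conditional expected error is at least $\rho(I+M(X))$. After padding $X$ to length $T$, we have $M(X)=TM(\xi)$ for its empirical distribution $\xi$. Thus the error is at least $\rho^*$. ∎

### A.3 Proof of Lemma 3.2

Let $\Sigma=M(q)$, and let $\Omega$ range over positive semidefinite matrices of trace at most one. Define $b(\Omega,M)=\operatorname{tr}[\Sigma(\Omega^{-1}+M)^{-1}]$, extended by continuity to singular $\Omega$.

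For a design matrix $\Phi$, the estimator $\hat\theta=Gy$ has risk $\mathcal R(G,\theta\theta^\top)$ under $q$, where
$$\mathcal R(G,\Omega)=\operatorname{tr}[\Sigma(I-G\Phi)\Omega(I-G\Phi)^\top]+\operatorname{tr}[\Sigma GG^\top].$$
Minimizing over $G$ gives $b(\Omega,\Phi^\top\Phi)$. Thus $b$ is concave in $\Omega$. It is also convex in $M$, so the minimax theorem lets us define
$$v(q)=\min_\xi\max_\Omega b(\Omega,TM(\xi))=\max_\Omega\min_\xi b(\Omega,TM(\xi)).$$

*Upper bound.* Apply Lemma 2.1 to the optimal $\xi$ with $A=I$, $\beta=1$, and $n=3T$. Since $\Omega^{-1}\succeq I$, we obtain $2(\Omega^{-1}+M(X))\succeq\Omega^{-1}+TM(\xi)$. Hence
$$\min_G\max_\Omega\mathcal R(G,\Omega)=\max_\Omega b(\Omega,M(X))\le2v(q).$$
These convex–concave problems can be solved to additive accuracy $1/T$ in polynomial time. Such errors affect only the constant in Theorem 4.2, so we suppress them.

*Lower bound.* Take the optimal $\Omega$ and draw $\theta\sim\mathcal N(0,\Omega/16)$. After any $T$ adaptive labels, the posterior covariance $\Gamma$ satisfies $\operatorname{tr}(\Sigma\Gamma)\ge v(q)/16$. The two standard facts give
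$$\Pr\big(\|\hat f-f\|_q^2\ge v(q)/64\big)\ge3/16 .$$
Moreover, $\Pr(|\theta|>1)\le1/16$ and $\|\cdot\|_q\le\|\cdot\|_{\mathcal P}$. Therefore $R_T^{\rm F}\ge v(q)/512$. ∎

### A.4 Proof of Lemma 3.3

For a fixed design, write the labels as $y=\Phi_1\vartheta+\Phi_2w+\epsilon$. Given $\vartheta$, they are Gaussian with covariance $\Gamma=I+\Phi_2\Phi_2^\top/\Lambda$. Eq. (1) says that $J=\Phi_1^\top\Gamma^{-1}\Phi_1$.

Let $\Gamma=LL^\top$ be the Cholesky factorization. Put $\zeta=L^{-1}y$, and let $h_t^\top$ be the rows of $L^{-1}\Phi_1$. Then $h_t$ depends only on $x_1,\dots,x_t$, and $J=\sum_th_th_t^\top$.

Now condition on the learner's private randomness. The density of its labels is the fixed-design density evaluated at the realized design. Hence the likelihood ratio of $\vartheta$ against $0$ is
$$\exp\big(\vartheta^\top b-\tfrac12\vartheta^\top J\vartheta\big),\qquad b=\sum_th_t\zeta_t .$$
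This proves (i).

Under $Q_0$, each $\zeta_t$ is standard Gaussian given the past, so $\mathbb E_0|b|^2=\mathbb E_0\operatorname{tr}J$. Integrating over $\vartheta$ gives
$$\log\frac{dQ_1}{dQ_0}=\frac\omega2b^\top(I+\omega J)^{-1}b-\frac12\log\det(I+\omega J)\ge\frac\omega2\big[(1-\kappa_1)|b|^2-\operatorname{tr}J\big].$$
Taking expectations under $Q_0$ yields $\mathrm{KL}(Q_0\|Q_1)\le\frac12\kappa_1\omega\,\mathbb E_0\operatorname{tr}J\le\kappa_1\kappa_2/2$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

*Optimization.* Let $W=\sup_p\sum_xp(x)k(x,x)$. The case $W=0$ is trivial. Since $M(\xi)\preceq\sigma^{-2}I$,
$$\rho^*\ge\frac{\rho(I)}{1+T/\sigma^2}\ge\frac W{1+T/\sigma^2}.$$
We also have $\|f_\theta\|_{\mathcal P}^2\le W\sum_xf_\theta(x)^2/k(x,x)$, where the sum is over $k(x,x)>0$. A standard Gaussian $Z$ has $\mathbb EZ^8=105$ and $\mathbb E(Z^2-1)^4=60$. The Cauchy–Schwarz inequality then gives
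$$\mathbb E|\hat g|^2\le G^2:=20N^3W^2T^2/\sigma^4 .$$

By Lemma 3.1, the objective is convex on the simplex. Therefore $n$ steps of size $\sqrt{2/n}/G$ give an averaged iterate with expected excess at most $G\sqrt{2/n}$ (Nemirovski et al., 2009). Taking $n=\lceil40N^3T^2(1+T/\sigma^2)^4\rceil$ yields
$$\mathbb E\rho(I+TM(\xi))\le(1+1/T)\rho^* .$$

*Rounding.* By Lemma 2.1, the final design satisfies
$$I+M(X)\succeq\Big(1-\frac1j\Big)I+\frac{T-\lfloor T/j\rfloor}{1+2\beta_j}M(\xi)\succeq\frac{1-1/j}{1+2\beta_j}\big(I+TM(\xi)\big).$$
Lemma 3.1 now gives
$$\mathbb E[E]\le\Big(1+\frac1T\Big)\min_j\frac{1+2\beta_j}{1-1/j}\,R_T^{\rm B}.$$
The first claim follows from $j=2$, since $\beta_2\le2/\sigma^2$.

For the second claim, let $X_j$ be the design from run $j$. The largest leverage cannot increase during the run, so
$$\lfloor T/j\rfloor\log(1+\beta_j)\le\log\det(I+jM(X_j))\le2\gamma_T .$$
The last inequality holds because $j$ copies of $X_j$ contain at most $T$ inputs.

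Put $\varepsilon=\sqrt{(1+\gamma_T)/T}\le1/4$ and $j=\lceil1/\varepsilon\rceil$. Then $\lfloor T/j\rfloor\ge2\varepsilon T/5$, so $\beta_j\le e^{5\varepsilon}-1\le10\varepsilon$. Since $1/T\le\varepsilon/4$, the ratio is at most
$$\frac{(1+\varepsilon/4)(1+20\varepsilon)}{1-\varepsilon}\le1+30\varepsilon .\qquad∎$$

### B.2 Proof of Theorem 4.2

The error is always at most $4$, so we may assume $S\le T$. Let $L=\lceil\log(4mT)\rceil$ and $\nu(x)=\max_pp(x)/S$. Let $C_0$ be a large universal constant.

*The audit.* Put $g=f-h$, so that $|g|\le2$. Use the levels $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau^2\ge S/T$. There are at most $L$ of them.

At level $\tau$, draw $n_\tau=\lceil C_0L^2T\tau^2\rceil$ inputs $x_i$ from $\nu$ and label each one $\lceil C_0L/\tau^2\rceil$ times. Let $\bar g_i$ be the average label at $x_i$ minus $h(x_i)$. Set
$$\hat\pi_{p,\tau}=\frac1{n_\tau}\sum_i\frac{p(x_i)}{\nu(x_i)}\mathbf 1\{|\bar g_i|\ge3\tau/4\},\qquad\hat e_p=\sum_\tau\tau^2\hat\pi_{p,\tau}.$$
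This takes $O(TL^4)$ labels.

The weights $p/\nu$ lie in $[0,S]$. Gaussian tail bounds, Bernstein's inequality, and a union bound show that the following holds with probability at least $1-1/(TL)$. Every $\bar g_i$ is within $\tau/4$ of $g(x_i)$, and for all $p$ and $\tau$,
$$\tfrac12p(|g|\ge\tau)-\frac S{LT\tau^2}\le\hat\pi_{p,\tau}\le\tfrac32p(|g|\ge\tau/2)+\frac S{LT\tau^2}.$$
For $t\in[0,2]$, we have
$$\sum_\tau\tau^2\mathbf 1\{t\ge\tau\}\ge\frac{t^2}4-\frac ST,\qquad\sum_\tau\tau^2\mathbf 1\{t\ge\tau/2\}\le\frac{16t^2}3 .$$
Summing over the levels proves Eq. (3).

*The rounds.* Clipping does not increase any error. By Lemma 3.2 and Markov's inequality, the expected fraction of active targets with $\|f-h\|_p^2>4v(q)$ is at most $1/2$. A successful audit deactivates all the other targets. There are $O(L)$ rounds. Thus, except with probability $O(1/T)$, every audit succeeds and no target remains active.

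On this event, Eq. (3) and $v(q)\le512R_T^{\rm F}$ give $\|f-h_p\|_p^2=O(R_T^{\rm F}+S/T)$ for every $p$. Since $f$ is feasible in the last step,
$$\|\hat f-f\|_{\mathcal P}\le2\max_p\|f-h_p\|_p .$$
The exceptional event contributes $O(1/T)$ to the expected error, which is $O(S/T)$. ∎

### B.3 Proof of Proposition 4.4

We treat the linear kernel first and the SE kernel at the end.

#### Construction

Let $D$ be the least power of $4$ with $D\ge n$. Replace the instance by the disjoint union of $D^4$ copies, which has the same value. From now on, $\mathcal E$ is the edge set of this union. For each vertex $u$, let $c_u$ be the least power of $4$ with $c_u\ge\deg u$. Then $c_u\le D$ and $\sum_{u\in U\cup V}c_u\le8|\mathcal E|$.

Identify $[K]$ with a subset of the field $\mathbb F_D$. For $a\in[K]$ and $z=(z_1,z_2)\in\mathbb F_D^2$, define a unit vector in $\mathbb R^D$ by
$$g_{a,z}(x)=D^{-1/2}(-1)^{\operatorname{Tr}(z_1x+z_2x^3+ax^5)},\qquad x\in\mathbb F_D .$$
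These vectors have three properties.

- **(G1)** Vectors with different indices have inner product at most $4/\sqrt D$ in absolute value. This follows from Weil's bound $|\sum_x(-1)^{\operatorname{Tr}P(x)}|\le(\deg P-1)\sqrt D$ for polynomials $P$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38).
- **(G2)** For each $a$, the vectors $g_{a,(z_1,0)}$ form an orthonormal basis.
- **(G3)** For each $a$, each $\vartheta\in\mathbb R^D$, and uniform $z$, we have $\Pr\big(|g_{a,z}^\top\vartheta|\ge|\vartheta|/(2\sqrt D)\big)\ge3/16$.

For (G3), the second moment of $g_{a,z}^\top\vartheta$ is $|\vartheta|^2/D$. A term in the fourth moment survives only if $\sum_{i=1}^4x_i=\sum_{i=1}^4x_i^3=0$. These equations force $(x_1+x_2)(x_1+x_3)(x_2+x_3)=0$, so the four points form two equal pairs. The fourth moment is thus at most $3|\vartheta|^4/D^2$, and the Paley–Zygmund inequality applies.

The parameter $\theta$ consists of a *signal* $\vartheta_e\in\mathbb R^D$ for each edge and a scalar *mask* $w_{e,a,z}$ for each triple $(e,a,z)$. Let $\Lambda$ be $32$ times the number of masks.

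Let $h$ be the least power of two exceeding $|\mathcal E|K$, and let $H$ be the Sylvester–Hadamard matrix of order $h$. Give each pair $(e,a)$ its own column, other than the all-ones column. Put $\eta=1/(2hK\Lambda Q)$, where the positive integer $Q$ equals $1$ for the linear kernel.

There are three kinds of inputs, which we specify by their function values. For $u\in U$, $v\in V$, $a,b\in[K]$, $i\in[h]$, and $j\in[D]$,
$$\begin{aligned}
f(u,a,z,i)&=\frac\eta{\sqrt{c_u}}\sum_{e\ni u}H_{i,(e,a)}\big(g_{a,z}^\top\vartheta_e+\Lambda w_{e,a,z}\big),\\
f(v,b,z,i)&=\frac\eta{\sqrt{c_v}}\sum_{e\ni v}\ \sum_{a:\pi_e(a)=b}H_{i,(e,a)}\,\Lambda w_{e,a,z},\\
f(e,j)&=\frac\eta{\sqrt D}\,\vartheta_{e,j}.
\end{aligned}$$
All feature vectors are rational and have norm at most $1/Q$. The $h$ inputs $(u,a,z,\cdot)$ form a *left block*, and the $h$ inputs $(v,b,z,\cdot)$ form a *right block*.

Let $p_e$ be uniform on the inputs $(e,\cdot)$, and let $\mathcal P=\{p_e:e\in\mathcal E\}$. Any predictor defines estimates $\hat\vartheta_e$ through its values on these inputs. With $r=\eta^2/(256D^2)$,
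$$E=256\,r\max_e|\hat\vartheta_e-\vartheta_e|^2.\tag{4}$$

For a large universal integer $C_1$, set
$$\varepsilon=\frac{2^{-18}}\alpha,\qquad n_z=\lceil6\log(1/\varepsilon)\rceil,\qquad\tau=\frac{C_1D\lceil\log n\rceil}\varepsilon,\qquad T=\frac{10|\mathcal E|n_z\tau}{\eta^2}.$$
All sizes are bounded by a fixed power of $n$.

The prior draws $w\sim\mathcal N(0,I/\Lambda)$ and a uniform edge $e$. It then draws $\vartheta_e\sim\mathcal N(0,\omega I)$ with $\omega=1/(32D)$ and sets all other signals to zero. Since $\mathbb E|\theta|^2=1/16$, it has mass at least $15/16$ on the unit ball.

#### Proof of (a)

To *read* a block at a vertex $u$, label each of its inputs $\tau c_u/(\eta^2h)$ times. This costs $\tau c_u/\eta^2$ labels. Since the columns of $H$ are orthogonal, it reveals the coefficient of every column with Gaussian error of variance $1/\tau$.

Let $a(\cdot)$ satisfy all edges. For $e=(u,v)$, read the blocks $(u,a(u),z)$ and $(v,a(v),z)$, and subtract their coefficients for the column $(e,a(u))$. The mask cancels. The result is a *measurement* of $g_{a(u),z}^\top\vartheta_e$ with error variance $2/\tau$.

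Put $\Delta=\sqrt{\varepsilon/D}$. The learner uses two batches.

1. Draw $n_z$ independent uniform values of $z$. For each, read the block $(u,a(u),z)$ at every vertex. Flag an edge if one of its measurements has absolute value at least $\Delta/4$. If more than $64D/\varepsilon$ edges are flagged, return zero.
2. For each flagged edge, measure all $D$ coordinates of its signal in the basis (G2), and project the estimate onto the unit ball. Estimate all other signals by zero.

The first batch costs at most $8|\mathcal E|n_z\tau/\eta^2$ labels. The second costs at most $128D^3\tau/(\varepsilon\eta^2)$, which is at most $|\mathcal E|\tau/\eta^2$ for large $n$. The total is at most $9T/10$.

Fix $|\theta|\le1$. There are polynomially many measurements. For large $C_1$, all their errors are at most $\Delta/8$ with probability at least $1-\varepsilon$.

On this event, each flagged edge has $|\vartheta_e|\ge\Delta/8$, so at most $64D/\varepsilon$ edges are flagged. Each of them is estimated with squared error at most $\varepsilon$. An edge with $|\vartheta_e|^2\ge\varepsilon$ is flagged if any drawn $z$ satisfies the event in (G3). That fails with probability at most $(13/16)^{n_z}\le\varepsilon$.

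The squared error of a signal is always at most $4$. Hence
$$\mathbb E\max_e|\hat\vartheta_e-\vartheta_e|^2\le\varepsilon+\varepsilon\sum_e|\vartheta_e|^2+4\varepsilon\le6\varepsilon.\tag{5}$$
By Eq. (4), $R_T^{\rm F}\le1536\,\varepsilon r\le r/(16\alpha)$.

#### Proof of (b)

Put $\lambda=160\alpha n_z\tau/D$. For large $n$, we have $16\le\lambda\le(\alpha\log n)^3$. Thus the value is at most $\lambda^{-13}$, and $D\ge\lambda^{13}$.

Given a design, define *loads* as follows.

- The load of a block at a vertex $u$ is $\eta^2/(c_uD)$ times its number of labels.
- The load of a vertex is the sum of the loads of its blocks.
- The load of $e=(u,v)$ is the sum of the loads of $u$ and $v$, plus $\eta^2/D$ times the number of labels at the inputs $(e,\cdot)$.

A left block is *heavy* if its load exceeds $\lambda^{-2}$. A right block is *heavy* if its load exceeds $\lambda^{-8}$. The edge $e=(u,v)$ is *exposed* if its load exceeds $\lambda$, or if both $(u,a,z)$ and $(v,\pi_e(a),z)$ are heavy for some $a$ and $z$. An exposed edge stays exposed when labels are added.

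**Step 1: A design with at most $\alpha T$ labels exposes at most $1/8$ of the edges.**

Since $\deg u\le c_u$, the edge loads sum to at most $\eta^2\alpha T/D=\lambda|\mathcal E|/16$. Hence at most $1/16$ of the edges have load above $\lambda$.

A vertex of load at most $\lambda$ has at most $\lambda^3$ heavy blocks if it is on the left, and at most $\lambda^9$ if it is on the right. Assign to each such vertex the symbol of a uniformly chosen heavy block, if it has one. Every other exposed edge is then satisfied with probability at least $\lambda^{-12}$. These edges therefore form a fraction of at most $\lambda^{12}\lambda^{-13}\le1/16$.

**Step 2: An unexposed signal is poorly measured in every direction.**

Let $e=(u,v)$ be unexposed, set all other signals to zero, and let $J$ be the matrix in Eq. (1) for $\vartheta_e$. Choosing $w=0$ in Eq. (1) gives
$$\operatorname{tr}J\le D\lambda.\tag{6}$$

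Now fix a unit vector $\vartheta$. Choose $\Lambda w_{e,a,z}=-g_{a,z}^\top\vartheta$ whenever $(u,a,z)$ is heavy, and set all other masks to zero. At most $\lambda^3$ masks are nonzero, and $f_{\vartheta,w}$ vanishes on the heavy left blocks. We bound the remaining terms of Eq. (1).

- The penalty $\Lambda|w|^2$ is at most $\lambda^3$.
- The inputs $(e,\cdot)$ contribute at most $\lambda$.
- Let the other left blocks at $u$ have loads $\ell_i$ and vectors $g_i$. They contribute at most $D\|\sum_i\ell_ig_ig_i^\top\|_{\rm op}$. This norm equals that of the Gram matrix $(\sqrt{\ell_i\ell_{i'}}\,g_i^\top g_{i'})$. By (G1), it is at most $\lambda^{-2}+4\lambda/\sqrt D$.
- A right block containing a nonzero mask is not heavy, because $e$ is unexposed. If it contains $t$ such masks, it contributes at most $D\lambda^{-8}t^2$. The numbers $t$ sum to at most $\lambda^3$, so these blocks contribute at most $D\lambda^{-2}$.

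Since $D\ge\lambda^{13}$, adding the terms gives
$$\|J\|_{\rm op}\le3D\lambda^{-2}.\tag{7}$$

**Step 3: Adaptivity does not help.**

Fix a learner with $\alpha T$ labels. Let $P_e$ be the prior conditioned on the chosen edge being $e$. Let $P_0$ have the same masks and no signal.

For each $e$, consider the learner that halts just before requesting a label that would expose $e$. Its final design always satisfies Eqs. (6) and (7). Lemma 3.3(ii), with $\kappa_1=\lambda^{-2}$ and $\kappa_2=\lambda/32$, bounds the divergence between its transcripts under $P_0$ and $P_e$ by $1/(64\lambda)$.

This learner halts early exactly when the original learner exposes $e$. Pinsker's inequality therefore gives
$$P_e(e\text{ exposed})\le P_0(e\text{ exposed})+1/32 .$$
Averaging over $e$ and using Step 1, the chosen edge is exposed with probability at most $1/8+1/32$.

If the chosen edge is unexposed, Lemma 3.3(i) and Eq. (7) show that the posterior covariance of its signal under $P_e$ is at least $I/(64D)$. By Anderson's and Chebyshev's inequalities, the conditional probability of $|\hat\vartheta_e-\vartheta_e|^2\le1/128$ is at most
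$$\Pr(\chi_D^2\le D/2)\le8/D\le1/32 .$$
By Eq. (4), we conclude that
$$\Pr(E\le2r)\le3/16.\tag{8}$$

#### The SE kernel

Use the same feature vectors as input points, add the origin to the pool, and let $k(x,x')=\exp(-|x-x'|^2/2)$. Expanding $\exp(x^\top x')$ shows that every $f$ in the unit ball has the form
$$f(x)=e^{-|x|^2/2}\big(c+\theta^\top x+u(x)\big),$$
where $c^2+|\theta|^2\le1$ and $|u(x)|\le|x|^2$ for $|x|\le1$. Thus $f$ is within $2/Q^2$ of $c+\theta^\top x$ on the pool. Conversely, $e^{-|x|^2/2}\theta^\top x$ lies in the unit ball whenever $|\theta|\le1$. We use this map to transfer the prior.

The budget $T$ is proportional to $Q^2$, and $r$ is proportional to $Q^{-2}$. Shifting all label means by at most $2/Q^2$ changes the law of a transcript by divergence at most $2\alpha T/Q^4$. Hence, when $Q$ is a large fixed power of $n$, this shift has total variation at most $\varepsilon$, and $4/Q^4\le256r\varepsilon$.

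For (a), run the same learner. The constant $c$ cancels in every reading, because the columns used are orthogonal to the all-ones vector. Eq. (5) therefore holds with $10\varepsilon$ in place of $6\varepsilon$. Spend the remaining $T/10$ labels at the origin to estimate $c$, with variance $10/T\le256r\varepsilon$, and add this estimate to the prediction. Combining the three sources of error gives
$$\mathbb E[E]\le3\cdot256r\,(10\varepsilon+\varepsilon+\varepsilon)\le r/(16\alpha).$$

For (b), suppose $|\theta|\le1$. An error of at most $r$ for the SE function then implies an error of at most $2r$ for the linear function. By Eq. (8),
$$\Pr(E\le r)\le\frac3{16}+\frac1{16}+\varepsilon\le\frac13 .\qquad∎$$
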